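\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[Sharp Depth Separation under Gaussian Measure]{Exact Asymptotics for Depth Separation under Gaussian Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the error of best approximation of a radial function by a sum of $r$ arbitrary ridge functions, in $L^2$ of the standard Gaussian measure on $\R^d$. The optimal sum misses the fraction $1/(1+rK_n)$ of the mass in Hermite degree $n$, up to a term exponentially small in $\min\{n,d\}$. Here $K_n$ is the $n$-th moment of a coordinate on the sphere. For the oscillating target of Bortolotto, Ganacim, and Oliveira, this gives the number of ridge functions needed up to a factor $1+o(1)$, at every fixed nontrivial accuracy. That number is $d^{d/2+o(d)}$, while a depth-3 ReLU network needs only width $O(d^{3/2})$. The separation persists when each unit is an arbitrary function of $\ell$ linear forms, where the number of units is $d^{(d-\ell)/2}e^{O(d)}$. For ordinary ridge functions it also persists in $L^p$ for every $p>1$, and in $L^1$ for a target of higher frequency.
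\end{abstract}
\maketitle

\section{Introduction}

A neural network with one hidden layer can approximate any continuous function on a compact set~\cite{Cybenko}, but in high dimension it may need far more units than a network with two. Eldan and Shamir~\cite{ES} proved an exponential gap for a radial target under a specially constructed measure. Daniely~\cite{Daniely} proved one on a product of spheres, assuming a bound on the weights. Later separations without weight bounds include those of Venturi, Jelassi, Ozuch, and Bruna~\cite{VJOB} and of Zhu and Ren~\cite{ZR}, for certain product measures.

Bortolotto, Ganacim, and Oliveira~\cite{BGO} treated the standard Gaussian measure $\gamma^d$. They showed that approximating $\sin(4\pi\sqrt d\norm{x}^2)$ to a small constant error requires $\Omega(2^{d/4}/M)$ ridge functions of norm at most $M$, while a depth-3 network of width $O(d^{7/2})$ suffices. Zhu and Ren~\cite{ZR} report that the norm restriction has since been removed for radial targets in the research note~\cite{Note}. We have not had access to that note, and we claim no novelty for the removal of $M$ itself.

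In this work we find the optimal error asymptotically, including its constant. We then extend the separation to much more powerful units and to weaker norms.

We use the terminology of~\cite{BGO}. Let $\sigma(t)=\max(t,0)$. A depth-2 network of width $w$ is a linear combination of $w$ units $\sigma(\ip{\mathbf w_i}{x}+b_i)$. A depth-3 network of widths $w_1,w_2$ is a linear combination of $w_2$ units, each of which applies $\sigma$ to an affine function of the same $w_1$ first-layer units. A ridge function has the form $g^v(x)=g(\ip vx)$, with $v\in\Sd$ and, unless stated otherwise, $g\in L^2(\gamma)$, where $\gamma=\gamma^1$. An \emph{$\ell$-ridge function} is an element of $L^2(\gamma^d)$ that depends only on the projection of $x$ onto some $\ell$-dimensional subspace.

Let $\Err_{r,\ell}(F)$ be the $L^2(\gamma^d)$ distance from $F$ to the set of sums of $r$ such functions, and let $\Err_r=\Err_{r,1}$. The subspaces may vary from term to term, and the norms of the terms are unrestricted. Throughout, $d\ge3$ and $r\ge1$, and unlabelled norms of functions are Gaussian $L^2$ norms. Let $P_n$ be the projection onto the Hermite polynomials of total degree $n$. For even $n$ and $V$ uniform on $\Sd$, set
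\[
K_n=\E[V_1^n]=\prod_{i=0}^{n/2-1}\frac{2i+1}{d+2i},
\qquad
\delta_n=4\exp\Bigl(-\frac{\min\{n,d\}}{6000}\Bigr).
\]
Both sequences are nonincreasing in $n$.

Our main theorem says that, in high degree and dimension, no choice of directions and weights does appreciably better than independent random directions with small weights.

\begin{theorem}\label{thm:main}
For every radial $F\in L^2(\gamma^d)$ and every $r$,
\[
\sum_{n\ \mathrm{even}}\norm{P_nF}^2
\max\Bigl\{\frac1{1+rK_n}-\delta_n,\ 1-rK_n,\ 0\Bigr\}
\le \Err_r(F)^2\le
\sum_{n\ \mathrm{even}}\frac{\norm{P_nF}^2}{1+rK_n}.
\]
The upper bound is met by a sum $\sum_{j=1}^r g^{v_j}$ with $\norm g\le\norm F/(2\sqrt r)$.
\end{theorem}

Let $A=\norm{P_{\ge n_0}F}$. Theorem~1.1 of~\cite{BGO} states that squared error $A^2/2$ requires $r\ge A/(4M\sqrt{K_{n_0}})$ ridge functions of norm at most $M$. The case $\theta=1/2$ below replaces this by $(1-o(1))/K_{n_0}$ as $n_0,d\to\infty$, and shows that the constant $1$ is best possible.

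\begin{corollary}\label{cor:main}
Let $n_0$ be even, let $F$ be radial with $A=\norm{P_{\ge n_0}F}>0$, and let $0<\theta<1$. If $\Err_r(F)^2\le\theta A^2$, then
\[
r\ge\frac1{K_{n_0}}\max\Bigl\{\frac1{\theta+\delta_{n_0}}-1,\ 1-\theta\Bigr\}.
\]
If $F=P_{n_0}F$, then $r=\lceil(1/\theta-1)/K_{n_0}\rceil$ ridge functions reach this error.
\end{corollary}

\begin{proof}
The maximum in Theorem~\ref{thm:main} is nonnegative and nondecreasing in $n$, so its value at $n_0$ is at most $\theta$. Solving for $r$ gives the first claim. The second follows from the upper bound.
\end{proof}

In each Hermite degree, the problem is to minimize the energy $\iint\ip uv^n\,d\mu\,d\mu$ over \emph{signed} measures $\mu$ of total mass one with $r$ atoms. The link between ridge approximation and quadrature problems of this kind goes back to Oskolkov~\cite{Osk}. Two lower bounds for the energy are known. One is $K_n$, by Sidelnikov's inequality~\cite{Sid}. The other is $1/r$, by an inequality of Vyb\'iral~\cite{Vyb} that was applied to quadrature in~\cite{HKNV}. The second bound is a rank argument, and it gives the term $1-rK_n$. Related rank arguments for ridge sums appear in~\cite[Lemma~22]{DB} and~\cite[Section~2.2]{ZR}. Our upper bound is random sampling in the manner of Maurey and Barron~\cite{Barron}.

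The new point is that the two lower bounds \emph{add}, because they come from almost disjoint ranges of spherical harmonics. Their maximum alone would leave a gap of a factor $1/\theta$ in Corollary~\ref{cor:main}. The conclusion resembles a theorem of Cohn and de Courcy-Ireland~\cite{CdCI}, who showed that random lattices asymptotically minimize certain Gaussian energies among unweighted configurations in high dimension.

Our second theorem concerns $\ell$-ridge functions. It covers, for example, any sum of subnetworks of arbitrary depth and size whose first layers each have rank at most $\ell$.

\begin{theorem}\label{thm:multi}
Let $1\le\ell<d$, let $F\in L^2(\gamma^d)$ be radial, let $n_0$ be even, and let $0\le m\le n_0/2$ be an integer. Put $\kappa_n=\prod_{i<n/2}\frac{\ell+2i}{d+2i}$. Then
\[
\norm{P_{\ge n_0}F}^2\Bigl(1-r\prod_{i=0}^{m-1}\frac{\ell+i}{d+i}\cdot\frac{n_0+d+2i}{n_0-2i}\Bigr)
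\le\Err_{r,\ell}(F)^2\le\sum_{n\ \mathrm{even}}\frac{\norm{P_nF}^2}{1+r\kappa_n}.
\]
\end{theorem}

We apply these results to $F_\omega(x)=\sin(\omega\norm x^2)$. The target of~\cite{BGO} has $\omega=4\pi\sqrt d$. Let $R_{\epsilon,\ell}$ be the least number of $\ell$-ridge functions whose sum is within $\epsilon$ of $F_\omega$ in $L^2(\gamma^d)$. Let $W_\epsilon$ be the least width of a depth-2 ReLU network with this property. In the range considered below $\norm{F_\omega}\to1/\sqrt2$, so the nontrivial accuracies are those below $1/\sqrt2$.

\begin{theorem}\label{thm:sep}
Fix $0<\epsilon<1/\sqrt2$ and define $z$ by $\gamma((z,\infty))=2\epsilon^2$. The following hold for all sufficiently large $d$, uniformly in $\omega\ge\sqrt d$.
\begin{enumerate}
\item[\textup{(i)}] As $d\to\infty$,
\[
R_{\epsilon,1}=(1+o(1))\,\frac{(2\omega)^{d-1}}{\sqrt2}
\exp\Bigl(\frac d2+z\sqrt{\frac d2}-\frac{z^2+2}{6}+\frac{d}{16\omega^2}\Bigr).
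\]
Moreover, $R_{\epsilon,1}\le W_\epsilon\le O(\omega^4d^3)\,R_{\epsilon,1}$.
\item[\textup{(ii)}] There are $c_\epsilon,C_\epsilon>0$ such that, for $1\le\ell<d$ and $q=d-\ell$,
\[
\bigl(c_\epsilon\,\omega\sqrt{q/d}\bigr)^q\le R_{\epsilon,\ell}\le(C_\epsilon\,\omega)^q.
\]
\item[\textup{(iii)}] There is a universal $c>0$ with the following property. Let $1\le p\le2$ and $s=\min\{p/(p-1),d\}$. If $g_j\in L^p(\gamma)$, $v_j\in\Sd$, and
\[
\Bigl\|F_\omega-\sum_{j=1}^rg_j^{v_j}\Bigr\|_{L^p(\gamma^d)}\le\frac1{24},
\qquad\text{then}\qquad r\ge(c\,\omega/s)^{d/2-1}.
\]
\item[\textup{(iv)}] For every $0<\eta\le1$, some depth-3 ReLU network is within $\eta$ of $F_\omega$ in $L^2(\gamma^d)$ and has
\[
w_1=O\bigl(d^{5/4}\sqrt{\omega/\eta}\bigr),\qquad
w_2=O\bigl(\omega\sqrt{d/\eta}\,\log(2/\eta)\bigr).
\]
Its parameters are $O(\omega+d+\log(1/\eta))$. These constants are universal.
\end{enumerate}
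\end{theorem}

\begin{corollary}\label{cor:compare}
Let $\omega=4\pi\sqrt d$ and fix $0<\epsilon<1/\sqrt2$. A depth-3 network of width $O_\epsilon(d^{3/2})$ reaches error $\epsilon$, whereas
\begin{align*}
\log W_\epsilon&=\frac d2\log(64\pi^2e\,d)+z\sqrt{d/2}+O(\log d),\\
\log R_{\epsilon,\ell}&=\frac{d-\ell}2\log d+O_\epsilon(d).
\end{align*}
The number $R_{\epsilon,\ell}$ is superpolynomial in $d$ whenever $\ell\le d-\log d$. For each fixed $p>1$, error $1/24$ in $L^p(\gamma^d)$ requires $d^{d/4-o(d)}$ ridge functions.
\end{corollary}

The corollary follows by substitution. Taking $\omega=d^2$ in (iii) and (iv) gives an exponential separation in $L^1(\gamma^d)$ as well. We do not claim that the lower bound in (iii), or the factor $\sqrt{q/d}$ in (ii), is optimal. The codimension $d-\ell$ also governs the approximation of Sobolev classes by $\ell$-ridge functions in fixed dimension~\cite{GSSV}.

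Section~\ref{sec:hermite} reduces the problem to the sphere. Section~\ref{sec:energy} proves the energy inequalities, and Section~\ref{sec:ridge} deduces Theorems~\ref{thm:main} and~\ref{thm:multi}. Section~\ref{sec:sep} proves Theorem~\ref{thm:sep}.

\section{Hermite Expansions and Spherical Harmonics}\label{sec:hermite}

This section collects standard facts. Let $e_n$ be the orthonormal Hermite polynomials of $L^2(\gamma)$. The functions $e_n^v$, $v\in\Sd$, span the range of $P_n$, and $\ip{e_n^u}{e_n^v}=\ip uv^n$; see~\cite[Section~2]{BGO}. For a finite signed measure $\mu$ on $\Sd$, put
\[
T_n\mu=\int e_n^v\,d\mu(v),\qquad
I_n(\mu)=\norm{T_n\mu}^2=\iint\ip uv^n\,d\mu(u)\,d\mu(v).
\]
Let $\nu$ be the uniform probability measure on $\Sd$. For even $n$, the function $\psi_n=K_n^{-1/2}T_n\nu$ is a radial polynomial of degree $n$ and norm one, and
\begin{equation}\label{eq:corr}
\ip{\psi_n}{T_n\mu}=\sqrt{K_n}\,\mu(\Sd).
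\end{equation}
Up to sign, the $\psi_n$ are therefore the normalized Laguerre polynomials in $\norm x^2/2$. They form an orthonormal basis of the radial functions.

Suppose that $f\in L^2(\gamma^d)$ depends only on the projection onto a subspace $E$. Expanding it in Hermite polynomials on $E$ shows that $P_nf=T_n\mu$ for a finitely supported $\mu$ on $E\cap\Sd$. If $E$ is a line, one atom suffices.

Let $Z_j(u,v)$ be the reproducing kernel of the spherical harmonics of degree $j$ in $L^2(\nu)$. It is positive semidefinite and rotation invariant. With $D=d-2$, it satisfies
\[
Z_j(u,u)=\iint Z_j^2\,d\nu\,d\nu=N_j:=\frac{(2j+D)(j+D-1)!}{j!\,D!},
\]
and $\iint Z_iZ_j\,d\nu\,d\nu=0$ for $i\ne j$. The Funk--Hecke formula~\cite[Chapter~2]{AH} gives
\begin{equation}\label{eq:FH}
\ip uv^k=\sum_{\substack{0\le j\le k\\ j\equiv k\ (2)}}\lambda_{k,j}Z_j(u,v),
\qquad
\lambda_{k,j}=\frac{k!\,\Gamma(d/2)}{2^k\,\bigl(\frac{k-j}2\bigr)!\,\Gamma\bigl(\frac{k+j+d}2\bigr)}.
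\end{equation}
In particular, $\lambda_{n,0}=K_n$ for even $n$, and
\begin{equation}\label{eq:ratio}
\frac{\lambda_{k,j+2}}{\lambda_{k,j}}=\frac{k-j}{k+j+d}.
\end{equation}

\section{Energy of Signed Measures on the Sphere}\label{sec:energy}

We begin with Vyb\'iral's inequality and include its short proof.

\begin{lemma}[{\cite{Vyb}}]\label{lem:vyb}
Let $H$ be a real positive semidefinite kernel on $\Sd$ with $H(u,u)=h$ for all $u$. If $\mu$ is a signed measure supported on $r$ points, then
\[
\iint H^2\,d\mu\,d\mu\ge h^2\mu(\Sd)^2/r.
\]
\end{lemma}

\begin{proof}
Let $\mu$ have masses $\mu_i$ at the points $v_i$, and write $H(v_i,v_j)=\ip{y_i}{y_j}$. The symmetric matrix $\sum_i\mu_iy_iy_i^{\mathsf T}$ has rank at most $r$, trace $h\mu(\Sd)$, and squared Frobenius norm $\iint H^2d\mu\,d\mu$. Apply Cauchy--Schwarz to its nonzero eigenvalues.
\end{proof}

Fix $n=2k\ge2$. For $0\le j\le k$ with $j\equiv k\pmod 2$, set
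\[
a_j=N_j\lambda_{k,j},\qquad b_j=N_j\lambda_{k,j}^2/K_n.
\]
Taking $u=v$ in \eqref{eq:FH} gives $\sum a_j=1$. Squaring \eqref{eq:FH} and integrating gives $\sum b_j=1$. The first distribution peaks near $j(j+D)=kD$ and the second near $j(j+D)=kD/2$, so we cut between them.

\begin{lemma}\label{lem:gap}
Let $J>0$ satisfy $J(J+D)=3kD/4$. Then
\[
\sum_{j\le J}a_j\le\frac{\delta_n}2,\qquad \sum_{j>J}b_j\le\frac{\delta_n}2.
\]
\end{lemma}

\begin{proof}
We have
\[
\frac{N_{j+2}}{N_j}=\frac{2j+D+4}{2j+D}\cdot\frac{(j+D)(j+D+1)}{(j+1)(j+2)}.
\]
The first factor lies between $(j+D+2)/(j+D)$ and $(j+2)/j$. Hence the ratio lies between $(1+D/(j+2))^2$ and $(1+D/j)^2$. For $i=1,2$, the function
\[
\Theta_i(s)=\Bigl(1+\frac Ds\Bigr)^2\Bigl(\frac{k-s}{k+s+D}\Bigr)^i
\]
is decreasing on $(0,k]$. By \eqref{eq:ratio}, whenever $j+2\le k$,
\begin{equation}\label{eq:steps}
a_{j+2}/a_j\ge\Theta_1(j+2),\qquad\text{and, if $j>0$,}\qquad b_{j+2}/b_j\le\Theta_2(j).
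\end{equation}
Writing $y=s(s+D)$ and expanding, we find
\[
\Theta_1(s)=1+\frac{(2s+D)(kD-y)}{s(ks+y)},\qquad
\Theta_2(s)^{1/2}=\frac{ks+kD-y}{ks+y}.
\]
Let $\beta=1+0.08D/(J+D)$. At $s=1.1J$ we have $y\le0.91kD$. Thus $s<k$ and $\Theta_1(s)\ge1+0.09D/s\ge\beta$. At $s=0.9J$ we have $y\ge0.6kD$. Thus $\Theta_2(s)^{1/2}\le(s+0.4D)/(s+0.6D)\le1/\beta$, and so $\Theta_2(s)\le1/\beta$.

Let $m=\lfloor J/20\rfloor$. Applying \eqref{eq:steps} $m$ times gives
\[
a_j\le\beta^{-m}a_{j+2m}\quad(j\le J),\qquad
b_j\le\beta^{-m}b_{j-2m}\quad(j>J).
\]
Both sums in the statement are therefore at most $\beta^{-m}$. The equation for $J$ implies $J\ge\min\{k,D\}/2$, so
\[
\frac{JD}{J+D}\ge\frac{\min\{k,D\}}4\ge\frac{\min\{n,d\}}{12}.
\]
Since $\beta\le2$ and $\log\beta\ge0.04D/(J+D)$, we conclude that
\[
\beta^{-m}\le2\exp\Bigl(-\frac{JD}{500(J+D)}\Bigr)\le\frac{\delta_n}2.\qedhere
\]
\end{proof}

We can now add the two known bounds.

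\begin{proposition}\label{prop:energy}
Let $n$ be even and let $\mu$ be a signed measure supported on $r$ points of $\Sd$. Then
\[
I_n(\mu)\ge\mu(\Sd)^2\max\Bigl\{(1-\delta_n)\Bigl(\frac1r+K_n\Bigr),\ \frac1r\Bigr\}.
\]
\end{proposition}

\begin{proof}
We may assume that $\mu(\Sd)=1$ and $n=2k\ge2$. Lemma~\ref{lem:vyb} with the kernel $\ip uv^k$ gives the bound $1/r$. For the other bound, assume $\delta_n<1$ and split \eqref{eq:FH} into
\[
H=\sum_{j>J}\lambda_{k,j}Z_j,\qquad L=\sum_{j\le J}\lambda_{k,j}Z_j.
\]
Then $\ip uv^n=H^2+B$, where $B=2HL+L^2$. By Lemma~\ref{lem:gap}, $H(u,u)=\sum_{j>J}a_j\ge1-\delta_n/2$. Lemma~\ref{lem:vyb} yields
\[
\iint H^2\,d\mu\,d\mu\ge(1-\delta_n)/r.
\]
The kernel $B$ is positive semidefinite by the Schur product theorem. It is also rotation invariant, so $\int B(u,v)\,d\nu(v)$ does not depend on $u$. Expanding $\iint B\,d(\mu-\nu)\,d(\mu-\nu)\ge0$, we obtain
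\[
\iint B\,d\mu\,d\mu\ge\iint B\,d\nu\,d\nu=\iint L^2\,d\nu\,d\nu
=K_n\sum_{j\le J}b_j\ge(1-\delta_n)K_n.
\]
The sum of the last two displays is the claim.
\end{proof}

For measures carried by subspaces, the number of atoms gives no information. We test against a polynomial that equals one on the subspaces and is small on average.

\begin{proposition}\label{prop:subspace}
Let $n$ be even and $0\le m\le n/2$. If a finite signed measure $\mu$ on $\Sd$ is supported on a union of $r$ subspaces of dimension $\ell$, then
\[
K_n\,\mu(\Sd)^2\le r\,I_n(\mu)\prod_{i=0}^{m-1}\frac{\ell+i}{d+i}\cdot\frac{n+d+2i}{n-2i}.
\]
\end{proposition}

\begin{proof}
Let $Y_1,\dots,Y_N$ be an $L^2(\nu)$-orthonormal basis of the homogeneous polynomials of degree $m$, so that $N=\binom{d+m-1}m$. Put $\Phi(u)=N^{-1/2}(Y_i(u))_{i\le N}$. By rotation invariance, $\Phi(u)$ is a unit vector for $u\in\Sd$.

As $u$ ranges over one $\ell$-dimensional subspace, the vectors $\Phi(u)$ span a space of dimension at most $\binom{\ell+m-1}m$. Let $\Pi$ be the orthogonal projection onto the sum of these $r$ spaces, and let $\chi(u)=\norm{\Pi\Phi(u)}^2$. This is a form of degree $2m$. It takes values in $[0,1]$ on the sphere and equals $1$ on the support of $\mu$. Moreover,
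\[
\int\chi^2\,d\nu\le\int\chi\,d\nu=\frac{\operatorname{rank}\Pi}N\le r\prod_{i=0}^{m-1}\frac{\ell+i}{d+i}.
\]
Let $\mu_j=\int Z_j(\cdot,v)\,d\mu(v)$. By \eqref{eq:FH}, $I_n(\mu)=\sum_j\lambda_{n,j}\norm{\mu_j}_{L^2(\nu)}^2$, where $j\le n$ is even. The function $\chi$ contains only harmonics of even degree at most $2m$, and $\lambda_{n,j}$ decreases in $j$. Hence
\[
\mu(\Sd)^2=\Bigl(\int\chi\,d\mu\Bigr)^2
=\Bigl(\int\chi\sum_{i=0}^m\mu_{2i}\,d\nu\Bigr)^2
\le\frac{I_n(\mu)}{\lambda_{n,2m}}\int\chi^2\,d\nu.
\]
Finally, \eqref{eq:ratio} gives $K_n/\lambda_{n,2m}=\prod_{i<m}(n+d+2i)/(n-2i)$.
\end{proof}

\section{Correlation Estimates and the Ridge Bounds}\label{sec:ridge}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:multi}]
Write $F=\sum_{n\ \mathrm{even}}c_n\psi_n$, so that $c_n^2=\norm{P_nF}^2$.

\emph{Lower bounds.} Let $f$ be a sum of $r$ functions, each an $\ell$-ridge function. By Section~\ref{sec:hermite}, $P_nf=T_n\mu^{(n)}$, where $\mu^{(n)}$ is supported on $r$ subspaces of dimension $\ell$, and on $r$ points if $\ell=1$. By \eqref{eq:corr}, the squared cosine of the angle between $\psi_n$ and $P_nf$ is
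\[
\tau_n=K_n\,\mu^{(n)}(\Sd)^2/I_n(\mu^{(n)})\in[0,1].
\]
We set $\tau_n=0$ if $P_nf=0$. Then
\[
\norm{F-f}^2\ge\sum_{n\ \mathrm{even}}\norm{c_n\psi_n-P_nf}^2\ge\sum_{n\ \mathrm{even}}c_n^2(1-\tau_n).
\]
If $\ell=1$, Proposition~\ref{prop:energy} gives $\tau_n\le rK_n$ and
\[
\tau_n-\delta_n\le(1-\delta_n)\tau_n\le\frac{rK_n}{1+rK_n}.
\]
This proves the lower bound of Theorem~\ref{thm:main}. The lower bound of Theorem~\ref{thm:multi} follows from Proposition~\ref{prop:subspace}, because the product there is nonincreasing in $n$.

\emph{Upper bounds.} For an $\ell$-dimensional subspace $E$, let $\nu_E$ be the uniform probability measure on $E\cap\Sd$. For even $n$, let $\psi_n^E=T_n\nu_E/\norm{T_n\nu_E}$. The formula for $K_n$ in dimension $\ell$ gives $I_n(\nu_E)=K_n/\kappa_n$. Thus $\ip{\psi_n^E}{\psi_n}=\sqrt{\kappa_n}$, and $\E\psi_n^E=\sqrt{\kappa_n}\,\psi_n$ when $E$ is uniformly random. Take independent uniform subspaces $E_1,\dots,E_r$ and set
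\begin{equation}\label{eq:random}
f=\sum_{j=1}^r\sum_{n\ \mathrm{even}}c_nt_n\psi_n^{E_j},\qquad
t_n=\frac{\sqrt{\kappa_n}}{1+r\kappa_n}\le\frac1{2\sqrt r}.
\end{equation}
Each inner sum is an $\ell$-ridge function of norm at most $\norm F/(2\sqrt r)$. Also,
\[
\E\Bigl\|\psi_n-t_n\sum_j\psi_n^{E_j}\Bigr\|^2
=1-2rt_n\sqrt{\kappa_n}+t_n^2\bigl(r+r(r-1)\kappa_n\bigr)\le\frac1{1+r\kappa_n}.
\]
Multiply by $c_n^2$, sum over $n$, and choose a realization whose squared error is at most the mean. When $\ell=1$, we have $\kappa_n=K_n$ and $\psi_n^{\R v}=e_n^v$, which gives the statement in Theorem~\ref{thm:main}.
\end{proof}

\section{Depth Separation}\label{sec:sep}

In this section $d$ is large and $\omega\ge\sqrt d$. Put $a=4\omega^2$ and $\alpha=d/2$. Let $X\sim\gamma^d$ and $G=\norm X^2/2$, a gamma variable of shape $\alpha$. Let $\rho$ be its density and $Q(u)=\Pr(G>u)$. The characteristic function of $G$ has modulus $(1+t^2)^{-\alpha/2}$, so Fourier inversion gives
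\begin{equation}\label{eq:rho}
\norm\rho_\infty=O(d^{-1/2}),\qquad\norm{\rho'}_\infty=O(1/d).
\end{equation}
By Chebyshev's inequality, $G\in[d/4,d]$ with probability $1-O(1/d)$.

We first locate the Hermite mass of $F_\omega$.

\begin{lemma}\label{lem:spectrum}
Uniformly over monotone functions $H\colon[0,\infty)\to[0,1]$,
\[
\sum_{k\ge0}H(k)\norm{P_{2k}F_\omega}^2=\tfrac12\,\E H(aG)+O(1/d).
\]
\end{lemma}

\begin{proof}
The Laguerre polynomials $L_k=L_k^{(\alpha-1)}$ satisfy~\cite[Section~5.1]{Szego}
\[
\E L_k(G)^2=\binom{k+\alpha-1}k,\qquad
\sum_kL_k(u)\tau^k=(1-\tau)^{-\alpha}e^{-u\tau/(1-\tau)}\quad(|\tau|<1).
\]
With $\tau=-2i\omega/(1-2i\omega)$, we get $e^{2i\omega G}=(1-\tau)^\alpha\sum_k\tau^kL_k(G)$. Taking imaginary parts,
\[
\norm{P_{2k}F_\omega}^2=p_k\sin^2(\theta_0+k\theta),\qquad
p_k=\binom{k+\alpha-1}k\frac{a^k}{(1+a)^{k+\alpha}}.
\]
Here $\theta_0$ is real and $\theta=\arg\tau$, so $|\sin\theta|=(1+a)^{-1/2}$.

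Direct integration gives $p_k=\E[e^{-aG}(aG)^k/k!]$. So $(p_k)$ is the law of a variable $Y$ that is Poisson with mean $aG$ given $G$, and $p_k\le\norm\rho_\infty/a$. The sequence $p_k$ is unimodal, since $p_{k+1}/p_k$ decreases. Hence $H(k)p_k$ has total variation $O(1/(a\sqrt d))$. The partial sums of $e^{2ik\theta}$ have modulus at most $\sqrt{1+a}$. Summation by parts shows that $\sum_kH(k)p_ke^{2ik\theta}=O((ad)^{-1/2})$. The sum in the lemma is therefore $\frac12\E H(Y)+O(1/d)$.

Since $H$ is monotone, it remains to prove that
\begin{equation}\label{eq:kolm}
\sup_{y\ge0}|\Pr(Y>y)-Q(y/a)|=O(1/d).
\end{equation}
Let $G'$ be an independent gamma variable of shape $\lfloor y\rfloor+1$. Viewing it as an arrival time of a Poisson process gives $\Pr(Y>y)=\Pr(G'<aG)=\E Q(G'/a)$. If $y\le ad$, then $G'/a$ has mean within $1/a$ of $y/a$ and variance $O(1)$. Taylor's formula and \eqref{eq:rho} prove \eqref{eq:kolm} in this range. For $y>ad$, both terms are bounded by their values at $y=ad$, which are $O(1/d)$.
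\end{proof}

The next lemma converts ridge functions into ReLU units by Maurey's sampling method~\cite{Barron}. The conversion is unbiased, so the errors made in different directions will be orthogonal on average. Let $\varphi$ be the density of $\gamma$.

\begin{lemma}\label{lem:relu}
Let $g$ be an even polynomial of degree at most $N$, and let $m\ge1$ be an integer. There is a random univariate depth-2 network $\tilde g$ of width $2m+1$ such that $\E\tilde g=g$ and $\E\norm{\tilde g-g}^2=O(N^2\norm g^2/m)$.
\end{lemma}

\begin{proof}
Let $y_b(t)=\sigma(t-b)+\sigma(-t-b)$. Then $g=g(0)+\int_0^\infty g''(b)y_b\,db$, and
\[
\norm{y_b}^2=2\int_0^\infty t^2\varphi(b+t)\,dt=O\bigl(\varphi(b)(1+b)^{-3}\bigr).
\]
By Cauchy--Schwarz and the identity $e_n''=\sqrt{n(n-1)}\,e_{n-2}$,
\[
B:=\int_0^\infty|g''(b)|\norm{y_b}\,db=O(\norm{g''})=O(N\norm g).
\]
If $B=0$, then $g$ is constant. Otherwise draw $b$ with density $|g''(b)|\norm{y_b}/B$. The function $B\operatorname{sgn}(g''(b))\,y_b/\norm{y_b}$ has norm $B$ and mean $g-g(0)$. Average $m$ independent copies and add the constant $g(0)$.
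\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i) We have $K_{2k}=e^{-\Lambda(k)}$, where
\[
\Lambda(y)=\log\frac{\sqrt\pi\,\Gamma(y+\alpha)}{\Gamma(\alpha)\,\Gamma(y+1/2)},\qquad y\ge0.
\]
Since $(\log\Gamma)''(x)\ge1/x$, the function $\Lambda$ is increasing and
\begin{equation}\label{eq:slope}
\frac{d}{du}\Lambda(au)\ge\frac{a(\alpha-1/2)}{au+\alpha}\ge\frac13\qquad(0\le u\le d).
\end{equation}
Integrating $(\log\Gamma)'(x)=\log(x-1/2)+O(x^{-2})$ shows that, for $y\ge\alpha$,
\[
\log\frac{\Gamma(y+\alpha)}{\Gamma(y+1/2)}=(\alpha-\tfrac12)\log y+\frac{(\alpha-1/2)^2}{2y}+O\Bigl(\frac{\alpha^3}{y^2}\Bigr).
\]
As $a\ge4d$, it follows that whenever $u/\alpha\to1$,
\begin{equation}\label{eq:Lambda}
\Lambda(au)=(\alpha-\tfrac12)\log(au)+\frac d{4a}+\log\frac{\sqrt\pi}{\Gamma(\alpha)}+o(1).
\end{equation}
Define $u_\epsilon$ by $Q(u_\epsilon)=2\epsilon^2$. The variable $G$ is a sum of $d$ independent copies of $X_1^2/2$. Its Edgeworth expansion~\cite[Section~XVI.4]{Feller} reads
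\[
Q(\alpha+x\sqrt\alpha)=\gamma((x,\infty))+\frac{(x^2-1)\varphi(x)}{3\sqrt\alpha}+o(\alpha^{-1/2}),
\]
uniformly in $x$. Consequently,
\begin{equation}\label{eq:quantile}
u_\epsilon=\alpha+z\sqrt\alpha+(z^2-1)/3+o(1).
\end{equation}

Fix a real number $b\neq0$, and set $u=u_\epsilon+b$ and $r=\lceil e^{\Lambda(au)}\rceil$. Lemma~\ref{lem:spectrum} with $H(y)=e^{-\min\{2y,d\}/6000}$ gives $\sum_n\delta_n\norm{P_nF_\omega}^2=O(1/d)$. Let $S(t)=1/(1+e^{-t})$. A second application of the lemma shows that $\Err_r(F_\omega)^2$ and its upper bound in Theorem~\ref{thm:main} both equal
\[
\tfrac12\,\E S\bigl(\Lambda(aG)-\log r\bigr)+O(1/d).
\]
To evaluate this, write
\begin{multline*}
\sqrt\alpha\,\bigl(\E S(\Lambda(aG)-\log r)-Q(u)\bigr)\\
=\int_{-u}^\infty\bigl[S(\Lambda(a(u+t))-\log r)-\mathbf 1_{t>0}\bigr]\sqrt\alpha\,\rho(u+t)\,dt.
\end{multline*}
For fixed $t$, the argument of $S$ tends to $t$ by \eqref{eq:Lambda}, and $\sqrt\alpha\rho(u+t)\to\varphi(z)$ by Stirling's formula. By \eqref{eq:rho} and \eqref{eq:slope}, the integrand is $O(e^{-|t|/3})$ when $u+t\le d$. The range $u+t>d$ contributes $O(\sqrt d\,e^{-(d-u)/3})=o(1)$. By dominated convergence, the integral tends to $\varphi(z)\int_\R(S(t)-\mathbf 1_{t>0})\,dt=0$.

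Also, $Q(u)=2\epsilon^2-(b\varphi(z)+o(1))/\sqrt\alpha$. Hence
\begin{equation}\label{eq:margin}
\Err_r(F_\omega)^2=\epsilon^2-\frac{b\,\varphi(z)+o(1)}{2\sqrt\alpha}.
\end{equation}
For large $d$, this gives $R_{\epsilon,1}\le r$ if $b>0$ and $R_{\epsilon,1}>r$ if $b<0$. Since $\log r=\Lambda(au_\epsilon)+b+o(1)$ and $|b|$ can be arbitrarily small, $\log R_{\epsilon,1}=\Lambda(au_\epsilon)+o(1)$. By \eqref{eq:quantile} and Stirling's formula,
\[
(\alpha-\tfrac12)\log\frac{u_\epsilon}\alpha=z\sqrt\alpha-\frac{z^2+2}6+o(1),\qquad
\frac{\sqrt\pi\,\alpha^{\alpha-1/2}}{\Gamma(\alpha)}\sim\frac{e^\alpha}{\sqrt2}.
\]
Substituting into \eqref{eq:Lambda} proves the formula for $R_{\epsilon,1}$.

Every ReLU unit is a ridge function, so $W_\epsilon\ge R_{\epsilon,1}$. For the converse take $b=1$, so that $r=O(R_{\epsilon,1})$. The sum $\sum_jg^{v_j}$ obtained from \eqref{eq:random} has squared error of the form \eqref{eq:margin}, with $g$ even and $\norm g^2\le1/(4r)$. Delete the Hermite components of $g$ above degree $N=2ad$. By Lemma~\ref{lem:spectrum}, this adds at most $O(1/d)$ to the squared error.

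Now replace the $r$ copies of $g$ by independent networks from Lemma~\ref{lem:relu}, with $m=\lceil N^2d\rceil$. The new errors are independent and centered, so the expected squared error increases by $O(rN^2\norm g^2/m)=O(1/d)$. It remains below $\epsilon^2$. Thus $W_\epsilon\le(2m+1)r=O(\omega^4d^3)R_{\epsilon,1}$.

\medskip
(ii) Choose an even $n_0\in[\omega^2d,2\omega^2d]$. By Lemma~\ref{lem:spectrum}, $\norm{P_{\ge n_0}F_\omega}^2=1/2+O(1/d)$. Let $m=\lceil\omega\sqrt{dq}/8\rceil$. Then $m\le\omega\sqrt{dq}/4\le n_0/4$, and
\begin{gather*}
\prod_{i=0}^{m-1}\frac{n_0+d+2i}{n_0-2i}\le\exp\Bigl(\frac{2m(d+4m)}{n_0}\Bigr)\le e^q,\\
\prod_{i=0}^{m-1}\frac{\ell+i}{d+i}=\prod_{i=\ell}^{d-1}\frac i{m+i}\le\Bigl(\frac dm\Bigr)^q.
\end{gather*}
Theorem~\ref{thm:multi} gives $R_{\epsilon,\ell}\ge(1-2\epsilon^2-o(1))\bigl(\omega\sqrt{q/d}/(8e)\bigr)^q$.

For the upper bound, use $\sqrt{x/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for $x\ge\frac12$, together with $\prod_{i=\ell}^{d-1}i\ge((d-1)/e)^q$. For $k\le ad$, these give
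\[
\frac1{\kappa_{2k}}=\frac{\Gamma(k+d/2)\,\Gamma(\ell/2)}{\Gamma(k+\ell/2)\,\Gamma(d/2)}
\le\prod_{i=\ell}^{d-1}\Bigl(\frac{4k+2i}i\Bigr)^{1/2}\le(C\omega)^q
\]
with $C$ universal. The degrees $2k>2ad$ carry mass $O(1/d)$. By Theorem~\ref{thm:multi}, $r=\lceil2\epsilon^{-2}(C\omega)^q\rceil$ suffices.

\medskip
(iii) As in~\cite{ES}, we use that the Fourier transform of a ridge function lives on a line. We construct a test function whose product with the Gaussian density has Fourier transform vanishing on all the lines $\R v_j$. Suppose that $r<(c\omega/s)^{d/2-1}$, with $c<1$ to be chosen. Then $\omega>s\ge2$. Put $t=1/(128s\omega)$.

For $\zeta\in\C^d$, with Hermitian norm $|\zeta|$, consider the unit vector
\[
\Phi(\zeta)=e^{-t|\zeta|^2/2}\bigoplus_{m\ge0}\sqrt{t^m/m!}\;\zeta^{\otimes m}.
\]
These are the usual coherent states, and $|\ip{\Phi(\zeta)}{\Phi(\zeta')}|^2=e^{-t|\zeta-\zeta'|^2}$. Let $\Pi_m$ be the orthogonal projection onto the span of $v_1^{\otimes m},\dots,v_r^{\otimes m}$. Let $\Pi=\bigoplus_m\Pi_m$ and $\beta(\zeta)=\norm{\Pi\Phi(\zeta)}^2\le1$. With a dot denoting the bilinear product, define the entire function
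\[
\chi(\zeta)=e^{-t\,\zeta\cdot\zeta}\sum_{m\ge0}\frac{t^m}{m!}\,(\Pi_m\zeta^{\otimes m})\cdot(\Pi_m\zeta^{\otimes m}).
\]
It equals $1$ on every line $\R v_j$, and $|\chi(\zeta)|\le e^{2t|\operatorname{Im}\zeta|^2}\beta(\zeta)$.

Let $\Omega=\{w\in\C:\frac14<\operatorname{Re}w<1,\ |w|<2\omega\}$, and let $Z\sim\gamma^d$ be independent of $X$. For $w\in\Omega$ and $x\in\R^d$, put
\[
\zeta_x=2iwx+\sqrt{2w}\,Z,\qquad h_w(x)=\E\chi(\zeta_x).
\]
Since $|\operatorname{Im}\zeta_x|^2\le8\norm x^2+8\omega\norm Z^2$, we have
\begin{equation}\label{eq:chi}
|\chi(\zeta_x)|\le\exp\Bigl(\frac{\norm x^2+\norm Z^2}{8s}\Bigr)\beta(\zeta_x).
\end{equation}
We claim that, for $\xi\in\R^d$,
\begin{equation}\label{eq:fourier}
\int_{\R^d}e^{-i\ip\xi x-w\norm x^2}(1-h_w(x))\,dx=(\pi/w)^{d/2}e^{-\norm\xi^2/(4w)}(1-\chi(\xi)).
\end{equation}
For real $w$, we may shift the contour in the integral defining $h_w$, because $\chi$ is bounded on horizontal strips. This gives
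\[
e^{-w\norm x^2}h_w(x)=(4\pi w)^{-d/2}\int_{\R^d}\chi(y)\,e^{-\norm y^2/(4w)+i\ip yx}\,dy,
\]
and \eqref{eq:fourier} follows by Fourier inversion. By \eqref{eq:chi}, both sides of \eqref{eq:fourier} are holomorphic in $w$, so the identity holds on all of $\Omega$.

Take $w=\frac12+\frac1d-i\omega$. Write $h=h_w$ and $U(x)=e^{i\omega\norm x^2-\norm x^2/d}$. By \eqref{eq:fourier}, the finite complex measure $U(1-h)\,d\gamma^d$ has image zero under each map $x\mapsto\ip{v_j}x$.

Next we show that $h$ is small. Let $\zeta=\zeta_X$ and $\Sigma=\E[\Phi(\zeta)\Phi(\zeta)^*]$, so that $\E\beta(\zeta)=\operatorname{tr}(\Pi\Sigma)$. The coordinates of $\operatorname{Re}\zeta$ are independent centered Gaussians of variance at least $4\omega^2$. With $\zeta'$ an independent copy of $\zeta$, the Hilbert--Schmidt norm satisfies
\[
\norm\Sigma_{\mathrm{HS}}^2=\E e^{-t|\zeta-\zeta'|^2}\le(1+16t\omega^2)^{-d/2}\le(8s/\omega)^{d/2}.
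\]
The part of $\Pi$ in degrees $m<M$ has rank at most $rM$. The squared norms of the components of $\Phi(\zeta)$ form a Poisson distribution of mean $t|\zeta|^2$, and $t\,\E|\zeta|^2\le20td\omega^2\le d\omega/s$. Use Cauchy--Schwarz in the degrees below $M$ and Markov's inequality in the others. This gives
\[
\E\beta(\zeta)\le\sqrt{rM}\,(8s/\omega)^{d/4}+\frac{d\omega}{sM}.
\]
Take $M=\lceil2d\,800^d\omega/s\rceil$. The second term is at most $800^{-d}/2$. The square of the first is at most $4d\,800^d8^{d/2}c^{d/2-1}$. For a small enough universal $c$, we get $\E\beta(\zeta)\le800^{-d}$. By Jensen's inequality, \eqref{eq:chi}, and Cauchy--Schwarz,
\[
\E|h(X)|^s\le\bigl(\E e^{(\norm X^2+\norm Z^2)/4}\bigr)^{1/2}\bigl(\E\beta(\zeta)\bigr)^{1/2}\le2^{d/2}800^{-d/2}=20^{-d}.
\]
Since $s\le d$, this gives $\norm h_{L^1(\gamma^d)}\le\norm h_{L^s(\gamma^d)}\le1/20$.

Let $p'=p/(p-1)$. Either $s=p'$, or $s=d$ and \eqref{eq:chi} gives $|Uh|\le(1-\frac1{4d})^{-d/2}\le2$ everywhere. In both cases $\norm{U(1-h)}_{L^{p'}(\gamma^d)}\le3$. Each $g_j^{v_j}$ is therefore integrable against $U(1-h)\,d\gamma^d$, with integral zero.

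Finally, $\operatorname{Im}\int F_\omega U\,d\gamma^d=\E[F_\omega(X)^2e^{-\norm X^2/d}]$ tends to $1/(2e)>0.18$. Indeed, $\norm X^2/d\to1$ in probability, and $\norm{F_\omega}^2\to1/2$ by Lemma~\ref{lem:spectrum}. By H\"older's inequality,
\[
3\,\Bigl\|F_\omega-\sum_jg_j^{v_j}\Bigr\|_{L^p(\gamma^d)}\ge\Bigl|\int F_\omega U(1-h)\,d\gamma^d\Bigr|\ge0.18-0.05>\frac18.
\]
This contradicts the assumed error bound.

\medskip
(iv) As in~\cite{Daniely,BGO}, we compose two piecewise-linear interpolants. We save width by centering the errors of the first layer.

Let $m\ge2$ be an integer and $T=\lceil\log_2m\rceil$. For $1\le i\le T$, divide $[i-1,i]$ into $\lceil m2^{-i}\rceil$ equal parts. Let $y$ be the even function that interpolates $t^2$ linearly at these knots and is constant for $|t|\ge T$. It is a combination of $O(m)$ ReLU units with parameters $O(T)$. On $[i-1,i]$ the error is at most $4^{i-1}/m^2$, and beyond $T$ it is at most $t^2$. Hence
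\[
|y(t)-t^2|\le(1+t^2)\,4^{|t|}/m^2\qquad(t\in\R).
\]
Set $\mathcal N_1(x)=\sum_iy(x_i)-d\,\E[y(X_1)-X_1^2]$. By independence, $\mathcal N_1$ is within $O(\sqrt d/m^2)$ of $x\mapsto\norm x^2$ in $L^2(\gamma^d)$. This distance is at most $\eta/(3\omega)$ for some $m=O(d^{1/4}\sqrt{\omega/\eta})$.

Let $u=\log(72/\eta^2)$, and let $I$ be the interval of center $d$ and radius $2\sqrt{du}+2u$. By~\cite[Lemma~1]{LM}, $\Pr(\norm X^2\notin I)\le2e^{-u}=\eta^2/36$. Let $\mathcal N_2$ interpolate $\sin(\omega t)$ on $I$ with equal steps of length at most $\sqrt\eta/\omega$, and be constant on either side of $I$. It is bounded by $1$, is $\omega$-Lipschitz, and has error at most $\eta/8$ on $I$. Therefore
\[
\norm{F_\omega-\mathcal N_2\circ\mathcal N_1}\le\eta/3+\eta/8+\eta/3<\eta.
\]
The widths are $O(dm)$ and $O(\omega|I|/\sqrt\eta)$, and all parameters are $O(\omega+d+u+T)$. These are the stated bounds.
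\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} K. Atkinson and W. Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Lecture Notes in Math. 2044, Springer, 2012.

\bibitem{Barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BGO} C. Bortolotto, F. Ganacim, and R. I. Oliveira, Depth separation for neural networks under Gaussian measure, arXiv:2610.28800, 2026.

\bibitem{CdCI} H. Cohn and M. de Courcy-Ireland, The Gaussian core model in high dimensions, \emph{Duke Math. J.} 167 (2018); arXiv:1603.09684.

\bibitem{Cybenko} G. Cybenko, Approximation by superpositions of a sigmoidal function, \emph{Math. Control Signals Systems} 2 (1989), 303--314.

\bibitem{Daniely} A. Daniely, Depth separation for neural networks, \emph{COLT} 2017, 690--696.

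\bibitem{DB} E. Dogariu and J. Bruna, Barron optimal transport I: Generative modeling, arXiv:2610.10875, 2026.

\bibitem{ES} R. Eldan and O. Shamir, The power of depth for feedforward neural networks, \emph{COLT} 2016, 907--940.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{GSSV} P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453, 2024.

\bibitem{HKNV} A. Hinrichs, D. Krieg, E. Novak, and J. Vyb\'iral, Lower bounds for the error of quadrature formulas for Hilbert spaces, \emph{J. Complexity} 65 (2021); arXiv:2004.00274.

\bibitem{LM} B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, \emph{Ann. Statist.} 28 (2000), 1302--1338.

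\bibitem{Osk} K. I. Oskolkov, Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas, \emph{Proc. Steklov Inst. Math.} 219 (1997).

\bibitem{Sid} V. M. Sidelnikov, New bounds for densest packing of spheres in $n$-dimensional Euclidean space, \emph{Math. USSR-Sb.} 24 (1974).

\bibitem{Note} SOTA Project, Sums of ridge functions and radial functions under the Gaussian measure, Continuable Intelligence, research note, 2026 (as cited in~\cite{ZR}).

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{VJOB} L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, Depth separation beyond radial functions, \emph{J. Mach. Learn. Res.} 23 (2022), no.~122.

\bibitem{Vyb} J. Vyb\'iral, A variant of Schur's product theorem and its applications, \emph{Adv. Math.} 368 (2020), 107140.

\bibitem{ZR} Z. Zhu and J. Ren, Depth separation and sharp approximation bounds under product distributions, arXiv:2612.41251.

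\end{thebibliography}

\end{document}
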